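\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MI}[2]{I[#1\,;\,#2]}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\YSpace}{\mathcal{Y}}
\newcommand{\Geom}{\mathrm{Geom}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\begin{document}

\title{Singular Relative Entropy Coding\\ with a Stratified Codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In relative entropy coding, a sender who observes $X$ uses shared
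randomness and a short message to let a receiver produce an exact sample
from $P_{Y\mid X}$. In general, the cost exceeds the mutual information
$\MI{X}{Y}$ by a logarithmic term, but singular channels are an exception.

Flamich and Hill stated a one-shot rate for such channels using bits-back
coding. Later work reduced the excess to a constant, but its proofs need
Poisson process theory to cover every singular channel.

We give an elementary proof that every singular channel on Polish spaces
has an exact code of expected length at most $\MI{X}{Y}+4$. The proof
consists of one Kraft sum and one telescoping product, and its prefix code
does not depend on the shared randomness. The bound is below Flamich and
Hill's for every choice of their parameter, though above the best known
bound of $\MI{X}{Y}+2.45$. Our code differs from theirs by necessity: we
also show that their sampler, as printed, does not always meet its stated
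rate.
\end{abstract}

\section{Introduction}
Let $X,Y\sim P_{X,Y}$. To simulate the channel $X\to Y$ over a noiseless
link, a sender and a receiver agree on a \textit{stochastic code}, which has
three parts:
\begin{itemize}
\item \textit{common randomness} $Z$, independent of $X$ and seen by both;
\item an \textit{encoder}, which turns an input $x$ into a binary string
$\enc(x,Z)$, taken from a prefix-free set that may depend on $Z$;
\item a \textit{decoder}, which turns this string and $Z$ into an output.
\end{itemize}
The simulation must be exact:
\begin{align}
\label{eq:exact}
\dec(\enc(x,Z),Z)\sim P_{Y\mid X=x}.
\end{align}
Writing $s=\enc(X,Z)$, data processing and the source coding theorem give
\begin{align}
\label{eq:lower}
\MI{X}{Y}\le I[X\,;\,s\mid Z]\le\Ent[s\mid Z]\le\Exp[\abs{s}].
\end{align}
Harsha et al.~\cite{harsha} and Li and El Gamal~\cite{sfrl} showed that this
bound can be approached to within a term logarithmic in $\MI{X}{Y}$, and
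for some channels such a term is unavoidable~\cite{braverman,sfrl}.

Sriramu and Wagner~\cite{sw} discovered that \textit{singular} channels
(Definition~\ref{def:singular}) behave better. Let $nR_n$ be the infimum of
the expected codelength for $n$ independent copies of $X\to Y$. They showed
that in the singular case the \textit{logarithmic redundancy}
\begin{align}
R^{\log}=\lim_{n\to\infty}\frac{n(R_n-\MI{X}{Y})}{\log n}
\end{align}
vanishes. Seeking a simpler explanation, Flamich and Hill~\cite{fh}
introduced the bits-back rejection sampler (BBRS). Their main theorem
asserts that for singular channels it has the one-shot rate
\begin{align}
\label{eq:fh}
\Exp[\abs{\enc(X,Z)}]\le{}&\MI{X}{Y}+\log(\Ent[\Gamma]+1)\nonumber\\
&+2\Delta+5,
\end{align}
where $\Gamma$ is $\log\frac{dP_{Y\mid X}}{dP_Y}(Y\mid X)$ rounded down to a
multiple of $\Delta>0$.

Stronger bounds have since appeared. The ring toss code of Hill et
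al.~\cite{ringtoss} achieves $\Ent[Y\mid Z]\le\MI{X}{Y}+\log e$ for singular
channels with bounded density ratio. Flamich et al.~\cite[Thm.~5]{functional}
and Li~\cite[Thm.~8]{li} removed the boundedness assumption. Their theorems
also treat non-singular channels, and in the singular case they give an
expected length below $\MI{X}{Y}+2.45$.

The simplest earlier route we know to the rate \eqref{eq:fh} for all
singular channels is to specialise the proof in~\cite{functional}. Even
then, it has three layers:
\begin{enumerate}
\item The sample is selected from a marked Poisson process, and the mapping
theorem supplies the law of the selected point and of its arrival time.
\item Each point of the process receives a weight. The total weight is an
infinite random series, which is controlled by Campbell's formula and
Jensen's inequality. (The proof in~\cite{li} uses the Mecke equation and
Jensen's inequality.)
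\item For each realisation of the process, Kraft's inequality turns the
normalised weights into a prefix code.
\end{enumerate}

Our construction, the \textit{stratified code}, keeps only Kraft's
inequality and applies it once, to a deterministic list of lengths. We fix
the codewords first and attach a random sample to each of them afterwards.
The length of the message can then be read off from the output, so there is
no entropy to estimate, and exactness follows from a telescoping product.
The resulting rate is at most $\MI{X}{Y}+4$ for every singular channel.
Constant redundancy is due to~\cite{ringtoss,functional,li}, whose constant
is smaller; our contribution is the elementary proof and the fixed prefix
code.

We thus prove the main theorem of~\cite{fh} in the following form: every
singular channel has a stochastic code satisfying \eqref{eq:fh} for all
$\Delta>0$. The further assertion that BBRS itself is such a code cannot be
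proved for the algorithm as printed, as Appendix~\ref{app:bbrs} shows. That
appendix plays no part in our proof.

\subsection{Notation}
Logarithms are to base $2$, and random variables take values in Polish
spaces. We write $\abs{s}$ for the length of a string, $\Ind[\cdot]$ for an
indicator, $\Ent$ for Shannon entropy, and $\Geom(M)$ for the geometric law
on $\{1,2,\dotsc\}$ with mean $M$. The letter $B$ denotes a measurable
subset of the output space $\YSpace$.

\section{Background}
We need three ingredients: \textit{singular channels}, \textit{Kraft's
inequality} and a rule for \textit{contention resolution}.

\subsection{Singular Channels}
\label{sec:singular}
\begin{definition}[Singular channel \cite{altug,sw}]
\label{def:singular}
The channel $X\to Y$ is singular if it has a jointly measurable density
ratio $r_x(y)=\frac{dP_{Y\mid X}}{dP_Y}(y\mid x)$ and $r_X(Y)=g(Y)$ almost
surely for some measurable function $g$.
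\end{definition}
The definition gives at once
\begin{align}
\label{eq:mi}
\MI{X}{Y}=\Exp[\log g(Y)].
\end{align}
It also says that $r_x(y)\in\{0,g(y)\}$ for $P_X\otimes P_Y$-almost every
$(x,y)$. Since $\int r_x(y)\,dP_X(x)=1$ for $P_Y$-almost every $y$, we may
take $1\le g<\infty$ everywhere, and for $P_X$-almost every $x$,
\begin{align}
\label{eq:envelope}
r_x\le g\qquad P_Y\text{-almost everywhere}.
\end{align}
The joint law determines $P_{Y\mid X}$ only up to a null set of inputs, so
we set $r_x=1$ at the remaining inputs and have \eqref{eq:envelope} for all
$x$. (Appendix~\ref{app:null} covers the case where the channel is
prescribed at those inputs too.) We use singularity only through
\eqref{eq:mi} and \eqref{eq:envelope}.

\subsection{Kraft's Inequality}
If a finite or countable list of positive integers $m_k$ satisfies
$\sum_k2^{-m_k}\le1$, then there is a prefix-free list of binary words $c_k$
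with $\abs{c_k}=m_k$~\cite[Sec.~5.2]{cover}. This is the only cited result
that our construction uses.

\subsection{Contention Resolution}
Suppose we scan a list of weighted candidates and accept each with
probability equal to its weight, stopping at the first acceptance. This is
biased against late candidates, which may never be reached. The bias can be
cancelled exactly if we let the scan fail half of the time. The rule below
is the one-item case of Alaei's solution to the ``magician's
problem''~\cite{alaei}, now known as an online contention resolution
scheme~\cite{ocrs}. Greedy rejection sampling~\cite{harsha} makes a similar
correction.

\begin{lemma}
\label{lem:scan}
Let $(Z_k,W_k)$, $k=1,2,\dotsc$, be finitely or countably many independent
pairs with $0\le W_k\le1$ almost surely. Let $Q$ be a probability measure
such that
\begin{align}
\label{eq:unbiased}
\sum_k\Exp\big[W_k\Ind[Z_k\in B]\big]=Q(B)\quad\text{for all }B.
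\end{align}
Put $D_k=2-\sum_{i<k}\Exp[W_i]$. Using fresh independent
$U_k\sim\Unif(0,1)$, let $K$ be the first $k$ with $U_k<W_k/D_k$, if there
is one. Then
\begin{align*}
\Prob[K\text{ exists and }Z_K\in B]=Q(B)/2.
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:unbiased}, $\sum_k\Exp[W_k]=1$, so $D_k\ge1$ and
$W_k/D_k\le1$. The tests are independent, and the $i$th fails with
probability $1-\Exp[W_i]/D_i=D_{i+1}/D_i$. Since $D_1=2$,
\begin{align*}
\Prob[K=k,\,Z_k\in B]
&=\Bigg(\prod_{i<k}\frac{D_{i+1}}{D_i}\Bigg)
\frac{\Exp\big[W_k\Ind[Z_k\in B]\big]}{D_k}\\
&=\tfrac12\,\Exp\big[W_k\Ind[Z_k\in B]\big].
\end{align*}
Now sum over $k$.
\end{proof}

\section{The Stratified Code}
In view of \eqref{eq:mi}, we would like an output $y$ to cost about
$\log g(y)$ bits. We therefore group the outputs by the number of bits they
should cost. A group of probability $p$ that should cost $\ell$ bits
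receives about $2^\ell p$ codewords. This is few enough for Kraft's
inequality, because the probabilities sum to one. It is also many enough to
keep the weights in Lemma~\ref{lem:scan} at most one.

Drawing proposals conditionally on the quantised log-density ratio is an
idea from~\cite{sw,fh}. Partitions of the output space were also used by He
et al.~\cite{he}, and repeated batches of candidates by Phan and
Khisti~\cite{phan}.

Concretely, for each \textit{level} $\ell=1,2,\dotsc$ define
\begin{gather*}
\YSpace_\ell=\{y: 2^{\ell-1}\le g(y)<2^\ell\},\\
p_\ell=P_Y(\YSpace_\ell),\qquad n_\ell=\lceil2^\ell p_\ell\rceil.
\end{gather*}
The sets $\YSpace_\ell$ partition $\YSpace$, so
\begin{align}
\label{eq:kraft}
\sum_{\ell\ge1}n_\ell\,2^{-(\ell+1)}
\le\frac12\sum_{\ell\ge1}\big(p_\ell+2^{-\ell}\big)=1.
\end{align}
Hence there is a prefix-free list $c_1,c_2,\dotsc$ with exactly $n_\ell$
words of length $\ell+1$ for each $\ell$. Call $\ell_k=\abs{c_k}-1$ the level
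of the $k$th word. Levels with $p_\ell=0$ have no words. The code is as
follows.
\begin{enumerate}
\item \textit{Common randomness.} A \textit{codebook} attaches to each word
$c_k$ a sample $Z_k\sim P_Y(\,\cdot\mid\YSpace_{\ell_k})$ and a coin
$U_k\sim\Unif(0,1)$, all independent. Let $Z$ be a sequence of independent
codebooks.
\item \textit{Encoder.} Given $x$, apply the rule of Lemma~\ref{lem:scan} to
each codebook in turn, with the weights
\begin{align}
\label{eq:weights}
W_k=r_x(Z_k)\,p_{\ell_k}/n_{\ell_k}.
\end{align}
Let $J$ be the number of the first codebook in which an index $K$ is
selected. Send $J-1$ zeros, a one, and then $c_K$.
\item \textit{Decoder.} Output the sample $\hat Y$ attached to $c_K$ in
codebook $J$.
\end{enumerate}

\subsection{Rate Analysis of the Stratified Code}
\begin{theorem}[One-shot rate of the stratified code]
\label{thm:main}
Let $X,Y\sim P_{X,Y}$ with $X\to Y$ singular. The stratified code satisfies
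\eqref{eq:exact}, its messages lie in a prefix-free set that does not depend
on $Z$, and
\begin{align}
\Exp[\abs{\enc(X,Z)}]\le\MI{X}{Y}+4.
\end{align}
In particular, it satisfies \eqref{eq:fh} for every $\Delta>0$.
\end{theorem}
\begin{proof}
The strings $0^{j-1}1c_k$ form a fixed prefix-free set. It remains to find
the law of the output and the length of the message.

\textbf{Law of the output.}
Fix $x$. For a word of level $\ell$, \eqref{eq:envelope} gives
$r_x(Z_k)\le2^\ell\le n_\ell/p_\ell$ almost surely, so $W_k\le1$. Moreover,
\begin{align*}
\Exp\big[W_k\Ind[Z_k\in B]\big]
=\frac1{n_\ell}\int_{B\cap\YSpace_\ell}r_x\,dP_Y.
\end{align*}
Summing over the $n_\ell$ words of each level, and then over the levels,
gives \eqref{eq:unbiased} with $Q=P_{Y\mid X=x}$. By Lemma~\ref{lem:scan},
each codebook independently fails with probability $1/2$, and
\begin{align*}
\Prob[J=j,\,\hat Y\in B]=2^{-j}\,P_{Y\mid X=x}(B).
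\end{align*}
Thus $J$ is almost surely finite, $J\sim\Geom(2)$, and
$\hat Y\sim P_{Y\mid X=x}$.

\textbf{Length of the message.}
Since $\hat Y\in\YSpace_{\ell_K}$, we have $\ell_K-1\le\log g(\hat Y)$, and
so
\begin{align}
\label{eq:pointwise}
\abs{\enc(x,Z)}=J+\ell_K+1\le\log g(\hat Y)+J+2.
\end{align}
When the input is $X\sim P_X$, the output has law $P_Y$. Taking expectations
and using \eqref{eq:mi} and $\Exp[J]=2$ completes the proof.
\end{proof}

The asymptotic result of~\cite{sw} for singular channels now follows without
any limit theorem.
\begin{corollary}
If $X\to Y$ is singular and $\MI{X}{Y}<\infty$, then
$0\le n(R_n-\MI{X}{Y})\le4$ for all $n$. Hence $R^{\log}=0$.
\end{corollary}
\begin{proof}
The product channel is singular with function $\prod_{i=1}^ng(y_i)$, and its
mutual information is $n\MI{X}{Y}$. Apply \eqref{eq:lower} and
Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
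For a singular channel, the ideal message length $\log g(y)$ depends on the
output alone. We used this to assign codewords before drawing any samples,
which reduces the achievability proof to the Kraft sum \eqref{eq:kraft} and
the product in Lemma~\ref{lem:scan}. The decoder parses a fixed prefix code
and looks up a single sample.

The construction has two limitations. Its constant is $4$, whereas
\cite{functional,li} obtain $1+\log e$. Also, when $g$ is not essentially
bounded, each codebook is infinite. The encoder is then a well-defined
measurable map but, like the minimisation over a Poisson process in those
papers, it is not given by a finite search.

\appendices
\section{Exactness at Exceptional Inputs}
\label{app:null}
In Section~\ref{sec:singular} we redefined the channel on a $P_X$-null set.
Suppose instead that a law $Q=P_{Y\mid X=x}$ with density $r_x$ is prescribed
at each such input $x$. We can simulate it with the same messages and the
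same decoder.

Partition $\YSpace$ into the countably many cells
$C_{\ell,m}=\{y\in\YSpace_\ell: m-1\le r_x(y)<m\}$, where $\ell,m\ge1$. Using
an extra coin included in $Z$, the encoder picks a cell $C=C_{\ell,m}$ with
probability $Q(C)$. Then $p_\ell>0$, so there is a first word $c_k$ of level
$\ell$. The encoder sends $0^{J-1}1c_k$, where $J$ is the number of the first
codebook in which $U_k<r_x(Z_k)\Ind[Z_k\in C]/m$. This is ordinary rejection
sampling, so the output has law $Q(\,\cdot\mid C)$. Averaging over $C$ gives
$Q$. These inputs have probability zero, so the expected length is unchanged.

\section{The Rate of BBRS as Printed}
\label{app:bbrs}
Here we explain why \eqref{eq:fh} needs a code other than Algorithms~2 and~3
in the April 2026 version of~\cite{fh}. We adopt that paper's notation and
its accounting: encoding a symbol of probability $q$ adds $-\log q$ bits to
the stream, and decoding one removes as many.

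BBRS first draws $\Gamma\sim P_{\Gamma\mid X}$ privately. It then runs greedy
rejection sampling with target $P_{Y\mid\Gamma}$ on shared proposals
$Z_k\sim P_Y$. The acceptance decisions are decoded from the stream, which is
the step intended to save bits. Finally, it encodes the accepted index $K$
with a fixed distribution $\zeta$, and a second index $N$ with the
distribution $\Geom(2^{\Gamma+\Delta})$.

\begin{proposition}
For a singular channel, BBRS removes no bits from the stream, and its
expected codelength is at least $\MI{X}{Y}+\Ent[\Gamma]$.
\end{proposition}
\begin{proof}
Condition on $\Gamma=\gamma$. Let $E$ be the set of $y$ for which $\log g(y)$
rounds down to $\gamma$, and let $p=P_Y(E)>0$. The target has density
$\rho(y)=\Ind[y\in E]/p$. Step $k$ accepts with probability
$(\rho(Z_k)-L_k)/S_k$ clipped to $[0,1]$, where $L_1=0$, $L_{k+1}=L_k+S_k$
and $S_k=\int\max\{\rho-L_k,0\}\,dP_Y$.

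If $p=1$, the first step accepts with probability one. Otherwise, induction
gives $S_k=1-pL_k=(1-p)^{k-1}$. The unclipped ratio is then $1/p$ on $E$ and
at most $0$ elsewhere. Every acceptance probability is therefore $0$ or $1$,
and decoding the decisions removes nothing.

Next, $\Gamma$ is independent of the common randomness $Z$ and is a function
of $Z_K$. Hence
\begin{align*}
\Exp[-\log\zeta(K)]\ge\Ent[K\mid Z]\ge\Ent[\Gamma\mid Z]=\Ent[\Gamma].
\end{align*}
Lastly, $\Geom(M)$ gives no value a probability above $1/M$. So $N$ costs at
least $\Gamma+\Delta$ bits, and $\Exp[\Gamma]+\Delta\ge\MI{X}{Y}$.
\end{proof}

For a counterexample to \eqref{eq:fh} for BBRS, take $\Delta=1$ and $n$ uses
of the binary erasure channel with uniform input and erasure probability
$1/2$. Then $\Gamma$ is the number of unerased symbols, which is binomial, so
$\Ent[\Gamma]\to\infty$. For large $n$ we get
$\Ent[\Gamma]>\log(\Ent[\Gamma]+1)+7$. The discrepancy arises because the
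analysis in~\cite{fh} counts the saving as $\Ent[K\mid Z]$, whereas the
decisions are decoded given $\Gamma$, so the saving is
$\Ent[K\mid Z,\Gamma]=0$.

\end{document}
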